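# The Critical Retrial Rate of a GI/G/c/K Retrial Queue and the Arithmetic of Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the constant retrial rate of a GI/G/c/K retrial queue must be to keep it stable as the spare capacity $\delta=c-\lambda\mathsf ES$ tends to zero. We assume that $K>c$ and that the interarrival times have a uniformly bounded failure rate, as they do for Poisson input. For every positive service time with finite mean we find the limit, possibly infinite, of the critical rate divided by $\log(1/\delta)$. It depends only on $c$, $K$, the smallest possible service time and the lattice span. For service times with a bounded continuous failure rate we obtain an exact power law, provided that $K<2c$ or the density is positive at zero. For $c\ge2$, $K=c+1$ and two service times with irrational ratio, the critical rate is determined up to constants by the continued fraction of that ratio. In such a system the service times $1$ and $7/5$ require a rate of order $\log(1/\delta)$, the times $1$ and $\sqrt2$ require $\delta^{-1/3}\log(1/\delta)$, and almost every triple of times requires $\delta^{-1/2+o(1)}$.

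**Key-words:** retrial queue, constant retrial rate, stability, insensitivity, continued fractions.

## 1 Introduction

We study the retrial system of Avrachenkov and Morozov [1]. Jobs arrive in a renewal stream of rate $\lambda$, with generic interarrival time $\tau$, at a primary queue with $c$ identical servers and $b=K-c$ waiting places. Service times are i.i.d. copies of $S>0$, with $\mathsf ES=1/\mu<\infty$. A job that finds all $K$ places taken goes to an orbit. While the orbit is non-empty, its first job tries to enter at the points of a Poisson process of rate $\mu_0$.

The main theorem of [1] states that the system is positive recurrent if $\mathsf P(\tau>S)>0$ and
$$(\lambda+\mu_0)\,\mathsf P_{loss}<\mu_0. \tag{1}$$
Here $\mathsf P_{loss}$ is the loss probability of the primary queue when it is fed by the renewal stream together with an independent Poisson stream of rate $\mu_0$.

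The retrial rate is the parameter that a protocol designer chooses, so it is natural to ask how large it has to be. Put $\delta=c-\lambda/\mu$, and define the *critical retrial rate* $\mu_0^*$ as the infimum of the rates $\mu_0$ for which the system is positive recurrent. How does $\mu_0^*$ grow as $\delta\downarrow0$?

For Poisson input and $K=c$, condition (1) depends on $S$ only through its mean [1]. We show that a single waiting place can make the answer depend on the arithmetic of the service times. For Poisson input, $c=2$ and $K=3$, our theorems give the following.

| Service time | Critical rate as $\delta\downarrow0$ |
|---|---|
| $S=1$ | $\sim2\log(1/\delta)$ |
| $S\in\{1,7/5\}$ | $\sim10\log(1/\delta)$ |
| $S\in\{1,\sqrt2\}$ | of exact order $\delta^{-1/3}\log(1/\delta)$ |
| $S\in\{1,s_2,s_3\}$, almost every $(s_2,s_3)$ | $\delta^{-1/2+o(1)}$ |
| Erlang with at least two phases and mean 1 | $\sim(2/\delta)^{1/2}$ |

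The intuition is as follows. When retrials are fast, a server runs out of work mainly when $b+1$ departures almost coincide. That server restarts late, which pushes the phases of the servers apart. Lattice service times preserve the separation, and service times with a density quickly destroy it. Two incommensurable service times destroy it slowly, at a speed set by the rational approximations of their ratio.

Earlier work concerns the stability criterion itself. Fayolle [2] treated M/G/1/1, and Artalejo, Gómez-Corral and Neuts [3] treated M/M/c/c. Afanaseva [4] obtained necessary and sufficient conditions for multiserver systems with regenerative input. In [1] the criterion is evaluated for M/M/c/K, for M/G/c/c and, using [5], for M/D/1/K. For M/M/c/c its boundary is Cohen's equation, which is analysed for large $c$ in [6]. We know of no earlier evaluation of the growth of $\mu_0^*$ for several servers, a waiting room and general service times.

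Our problem can also be read as a reliability problem with $c$ working units, $b$ cold spares and fast repair. Kovalenko [7] proved asymptotic insensitivity for a related redundant system, and Burman and Smith [8] proved it for queues in light traffic. Our Theorem 2 is in that tradition and serves as a benchmark. The main contributions are Theorems 1 and 3. Diophantine conditions are known to govern local limit theorems for random walks [9]; here they govern a stability threshold.

The proofs use three borrowed tools: the comparison method of Sonderman [10] and Whitt [11], the device of stopping a whole system when one part is blocked (see [12]), and Selberg's minorant (see [13]). We obtain upper bounds by making the servers follow a timetable, and lower bounds by counting nearly simultaneous departures.

Section 2 states and proves the results, Section 3 applies them to particular models, and Section 4 concludes.

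## 2 Analysis of the critical rate

We fix $c$, $b\ge1$ and the law of $S$. The input varies with $\delta$, subject to the following assumption.

**(A)** The interarrival time has a failure rate bounded by a constant $\Lambda$ that does not depend on $\delta$.

Poisson input satisfies (A) with $\Lambda=c\mu$. The letter $C$ denotes positive constants that depend only on $c$, $K$, $\Lambda$ and the law of $S$. We write $x\asymp y$ when $C^{-1}y\le x\le Cy$.

### 2.1 The auxiliary system and the main results

Let $\Theta(\nu)$ be the M/G/c/K loss system with arrival rate $\nu$. Denote its throughput by $\theta(\nu)$ and its stationary mean number of idle servers by
$$I(\nu)=c-\theta(\nu)/\mu .$$
A service time is always drawn at the moment when the service starts. By Little's formula, the stationary remaining service times $W_1,\dots,W_c$ (zero at an idle server) satisfy, for every $\nu$,
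$$\mathsf P(\max_iW_i>L)\le\theta(\nu)\,\mathsf E(S-L)^+\le c\mu\,\mathsf E(S-L)^+. \tag{2}$$

Fix a locally finite set of arrival instants and a sequence $S_1,S_2,\dots$. A *schedule* starts empty, admits at most one job at each arrival instant, and holds at most $K$ jobs. It starts jobs in order of admission and keeps the $n$th job alone at one of the $c$ servers for at least $S_n$. The ordinary loss system is the schedule that does everything as early as possible.

**Lemma 1.** *In every schedule the $n$th departure occurs no earlier than in the ordinary loss system.*

*Proof.* Let $A_n,B_n,D_n$ be the $n$th admission, start and departure times in the loss system. Then $A_n$ is the first arrival instant that is $>A_{n-1}$ and $\ge D_{n-K}$, and $B_n=\max(A_n,D_{n-c})$. Also, $D_j$ is the $j$th smallest of the numbers $B_m+S_m$, $m<j+c$. These recursions are monotone, and any schedule satisfies them with $\ge$ in place of equality. The claim follows by induction. ∎

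**Lemma 2.** *If $I(\nu)<\delta$, the retrial system is positive recurrent for all $\mu_0\ge\nu$. If $I(\nu)>\delta$, then $\mu_0^*\ge\nu-\Lambda$.*

*Proof.* For $\mu_0\ge\nu$, the input that defines $\mathsf P_{loss}$ contains a Poisson stream of rate $\nu$. If $I(\nu)<\delta$, Lemma 1 gives $(\lambda+\mu_0)(1-\mathsf P_{loss})\ge\theta(\nu)>\lambda$, which is (1). By (A), $\tau$ is unbounded, so $\mathsf P(\tau>S)>0$ and the theorem of [1] applies.

By (A), the renewal stream can be constructed by thinning a Poisson stream of rate $\Lambda$. For $\mu_0\le\nu-\Lambda$, the primary queue is therefore a schedule on a Poisson stream of rate $\nu$. If $I(\nu)>\delta$, its departure rate is at most $\theta(\nu)<\lambda$, and the orbit grows linearly. ∎

In each theorem below, the assertions about $\mu_0^*$ follow from estimates of $I$ through Lemma 2.

Let $a=\operatorname{ess\,inf}S$. Call $S$ *arithmetic* if $S\in d\mathbb Z$ a.s. for some $d>0$, and let $d$ be the largest such number. Otherwise put $d=0$. Define
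$$h(kc+s)=ka+\frac{sd}{c}\quad(k\ge0,\ 0\le s<c),\qquad h=h(b).$$

**Theorem 1.** *For every law of $S$ we have $-\nu^{-1}\log I(\nu)\to h$ as $\nu\to\infty$. Hence, under (A),*
$$\lim_{\delta\downarrow0}\frac{\mu_0^*}{\log(1/\delta)}=\frac1h\in(0,\infty].$$
*If $S$ is arithmetic, then $I(\nu)\asymp\nu^{-1}e^{-h\nu}$ for large $\nu$, and*
$$\mu_0^*=h^{-1}\bigl(\log(1/\delta)-\log\log(1/\delta)\bigr)+O(1).$$

**Theorem 2.** *Let $S$ have a bounded continuous failure rate $g$ on $[0,\infty)$. Then*
$$\lim_{\nu\to\infty}\nu^{b+1}I(\nu)=A:=\sum_{j=1}^{\min(c,b+1)}{b+1\brace j}\frac{c!}{(c-j)!}\,\mu^j\,g(0)^{b+1-j},$$
*where ${n\brace j}$ are the Stirling numbers of the second kind and $0^0=1$. If $K<2c$ or $g(0)>0$, then $A>0$ and, under (A), $\mu_0^*\sim(A/\delta)^{1/(b+1)}$.*

For an irrational $\alpha$, let $p_n/q_n$ be the convergents of its continued fraction. For small $\delta$, define
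$$R(\delta)=q_n\log\frac1{\delta q_n^2},\qquad\text{where } n \text{ satisfies }\ q_{n-1}q_n^2<\frac1\delta\le q_nq_{n+1}^2 .$$

**Theorem 3.** *Assume (A), $c\ge2$ and $K=c+1$. Let $S$ take the values $1=s_1<\dots<s_r$, each with positive probability.*

*(i) Let $r=2$ and let $s_2=\alpha$ be irrational. For all large $n$,*
$$I(\nu)\le C\Bigl(\frac1{q_nq_{n+1}^2}+\frac{e^{-\nu/(Cq_n)}}{q_n^2}\Bigr),\qquad \nu\ge q_n, \tag{3}$$
$$I(\nu)\ge \frac1C\min\Bigl(\frac1{q_{n-1}q_n^2},\ \frac{e^{-C\nu/q_n}}{q_n^2}\Bigr),\qquad \nu\ge4. \tag{4}$$
*Consequently, there are positive constants $C_1,\dots,C_4$ such that, for small $\delta$,*
$$C_1R(C_2\delta)\le\mu_0^*\le C_3R(C_4\delta).$$

*(ii) If $r\ge3$, then $\mu_0^*=\delta^{-1/2+o(1)}$ for Lebesgue-almost every $(s_2,\dots,s_r)$.*

**Remark 1.** The upper bounds on $\mu_0^*$ use only the first half of Lemma 2. They hold for every renewal input with $\mathsf P(\tau>S)>0$.

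### 2.2 Timetables

Let $S_{i,k}$ be independent copies of $S$. A *timetable* gives each server $i$ epochs $0\le T_{i,0}<T_{i,1}<\cdots$. The $T_{i,0}$ are independent of the service times, and $T_{i,k}$ is a function of $(T_{i,k-1},S_{i,k})$ with $T_{i,k}\ge T_{i,k-1}+S_{i,k}$. Merge all epochs into $T_1\le T_2\le\cdots$, breaking ties by server number.

Let a process $Y$ start at $0$, rise by one at each $T_n$, and fall by one at each point of an independent Poisson process of rate $\nu$. Moves out of $\{0,\dots,b\}$ are suppressed, and we call a suppressed rise a *shortage*.

**Lemma 3.** *Suppose that $\liminf n/T_n\ge c\mu(1-\omega)$ a.s., where $\omega\ge0$, and that the mean number of shortages in $[0,t]$ is at most $\beta t+o(t)$. Then $I(\nu)\le c(\omega+\beta/\nu)$.*

*Proof.* We build a schedule on the Poisson arrivals. Admit $b$ jobs and then start a clock. While the clock runs, admit an arrival whenever a waiting place is free. When the clock shows $T_{i,k}$, server $i$ releases its job, if it has one, and takes the first waiting job, which receives the service time $S_{i,k+1}$. If no job is waiting, the clock stops until the next arrival, and the server takes that job.

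In clock time, the number of free waiting places is $Y$. Each shortage stops the clock for an exponential time of mean $1/\nu$.

The server that starts next is determined by the $T_{i,0}$ and the service times already assigned. Listed in order of use, the service times are therefore i.i.d. and independent of the arrivals, so Lemma 1 compares this schedule with $\Theta(\nu)$.

By clock time $t$, at least $c\mu(1-\omega)t-o(t)$ jobs have left. This takes real time at least $c\mu(1-\omega)t/\theta(\nu)-o(t)$ a.s. The mean real time is at most $(1+\beta/\nu)t+o(t)$. Fatou's lemma gives $\theta(\nu)\ge c\mu(1-\omega)/(1+\beta/\nu)$, and the claim follows. ∎

### 2.3 Proof of Theorem 1

*Upper bound.* Since $I\le c$, we may assume $h>0$, which implies $a>0$. Take $T_{i,0}=id/c$ and $T_{i,k}=T_{i,k-1}+S_{i,k}$, so that $\omega=0$. We claim that
$$T_n-T_{n-m}\ge h(m). \tag{5}$$

Write $m=kc+s$. Some server owns at least $k+1$ of these $m+1$ epochs, which proves (5) when $d=0$. Let $d>0$, so that $a\ge d$. If a server owns $k+2$ epochs, the span is at least $(k+1)a\ge h(m)$. Otherwise at least $s+1$ servers own $k+1$ epochs each. Their first epochs are distinct points of $(d/c)\mathbb Z$, so one of them is at least $T_{n-m}+sd/c$. That server's last epoch comes at least $ka$ later, which proves (5).

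Suppose that epoch $n$ is a shortage, and let $n-m$ be the last earlier epoch that found $Y=0$. Every Poisson point between these epochs lowers $Y$, so there are at most $m-b$ such points. For $\nu\ge1$, a Poisson variable $\Pi$ of mean $\nu x$ satisfies
$$\mathsf P(\Pi\le j)\le\nu^j\,\mathsf E\nu^{-\Pi}=\nu^je^{-(\nu-1)x}.$$
Given the timetable, each epoch is thus a shortage with probability at most
$$\sum_{j\ge0}\nu^je^{-(\nu-1)h(b+j)}.$$
If $d>0$, then $h(b+j)\ge h+jd/c$, and the sum is at most $Ce^{-h\nu}$ for large $\nu$. If $d=0$, then $h(b+j)\ge h+a\lfloor j/c\rfloor$, and the sum is at most $C\nu^{c-1}e^{-h\nu}$. There are at most $c(1+t/a)$ epochs in $[0,t]$, so Lemma 3 gives both upper bounds.

*Lower bound.* Start $\Theta(\nu)$ in its stationary state. By (2), we can choose $L$ so that all $W_i\le L$ with probability at least $1/2$. Give each server its own i.i.d. sequence of future service times, and call $W_i+S_{i,1}+\dots+S_{i,n}$, $n\ge1$, its *nominal epochs*.

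Suppose that $w,x_0,p>0$ have the following property:

> For every $(W_i)\in[0,L]^c$ there is $x\in[0,x_0]$ such that $[x,x+w]$ contains at least $b+1$ nominal epochs with probability at least $p$.

Independently of this event, there is no arrival in $[x,x+w+2/\nu]$ with probability $e^{-\nu w-2}$. When both events occur, the total idle time of the servers in $[0,x+w+2/\nu]$ is at least $1/\nu$. Indeed, otherwise the $b+1$ corresponding departures would all occur in $[x,x+w+1/\nu]$. At most $c-1$ jobs would then be present during the next $1/\nu$ time units, a contradiction. Hence, for $\nu\ge1$,
$$(x_0+w+2)\,I(\nu)\ge\frac p{2\nu}\,e^{-\nu w-2}. \tag{6}$$

It remains to verify the property. Write $b=kc+s$.

Let $d=0$ and fix $\varepsilon>0$. By the renewal theorem [14], for a sufficiently large fixed $x$, each server has a nominal epoch in $[x,x+\varepsilon]$ with probability bounded below uniformly in $W_i\le L$. With positive probability its next $k$ service times are at most $a+\varepsilon$. Since $c(k+1)\ge b+1$, the property holds with $w=h+(k+1)\varepsilon$.

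Let $d>0$. Place the points $W_i \bmod d$ on a circle of length $d$. The $c$ arcs from a point to its $s$th successor have total length $sd$, so one of them has length at most $sd/c$. Choose $n_0\ge1$ such that each $nd$, $n\ge n_0$, is a partial sum of service times with probability at least $\mu d/2$. Take $x\in[L+n_0d,L+(n_0+1)d)$ congruent to the initial point of the short arc.

Let $x_i\in[x,x+d)$ be congruent to $W_i$. With probability at least $(\mu d/2)^c\,\mathsf P(S=a)^{kc}$, all the points $x_i+ja$, $0\le j\le k$, are nominal epochs. The $kc$ points with $j<k$ lie in $[x,x+ka]$. At least $s+1$ points with $j=k$ lie in $[x,x+h]$. So the property holds with $w=h$.

In both cases (6) gives the required lower bound. ∎

### 2.4 Proof of Theorem 2

Let $V$ be the number of unoccupied places in the stationary system $\Theta(\nu)$. Departures have intensity at most $c\sup g$. Equating the flows between $V=j$ and $V=j+1$ gives $\mathsf P(V=j)=O(\nu^{-j})$, and hence
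$$I(\nu)=\mathsf P(V=b+1)+O(\nu^{-b-2}). \tag{7}$$

When $V\le b$, all servers are busy. Let $x=(x_1,\dots,x_c)$ be their elapsed service times, and let $x^{(i)}$ be $x$ with $x_i$ replaced by $0$. Put
$$m_j(f)=\nu^j\,\mathsf E[f(x);V=j],\qquad \mathcal Af(x)=\sum_{i=1}^c g(x_i)f(x^{(i)}).$$
Let $\pi$ be the product of $c$ copies of the law with density $\mu\mathsf P(S>t)$.

We first show that $m_0\to\pi$ weakly. Transitions from $V=b$ to $V=b+1$ have rate $O(\nu^{-b})$. For fixed $T$, all servers are therefore busy throughout $[0,T]$ with probability tending to one. On this event, the elapsed times at $T$ agree with the ages of independent renewal processes with delays $W_i$. These delays are tight by (2). Let $\nu\to\infty$ and then $T\to\infty$. The renewal theorem and $\mathsf P(V=0)\to1$ give the claim.

Next let $1\le j\le b$, and let $f$ be bounded with bounded continuous derivatives. Consider the stationary balance equation for $f(x)\mathbf 1\{V=j\}$. Ageing, departures from level $j$ and arrivals from level $j+1$ each contribute $O(\nu^{-j})$. The remaining terms give
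$$\nu\,\mathsf E[f;V=j]=\mathsf E[\mathcal Af;V=j-1]+O(\nu^{-j}),$$
that is, $m_j(f)=m_{j-1}(\mathcal Af)+O(1/\nu)$. Such functions $f$ determine weak convergence, and $\mathcal Af$ is bounded and continuous. By induction, $m_j(f)\to\pi(\mathcal A^jf)$ for all bounded continuous $f$. One more flow balance gives
$$\nu^{b+1}\mathsf P(V=b+1)=m_b(\mathcal A1)\to\pi(\mathcal A^{b+1}1).$$

The function $\mathcal A^{b+1}1$ is a sum of products indexed by sequences of $b+1$ servers. The first occurrence of server $i$ contributes $g(x_i)$, whose $\pi$-mean is $\mu$. Each repetition contributes $g(0)$. There are ${b+1\brace j}c!/(c-j)!$ sequences with exactly $j$ distinct servers. Hence $\pi(\mathcal A^{b+1}1)=A$, and (7) completes the proof. ∎

### 2.5 Proof of Theorem 3

In this subsection $b=1$, $c\ge2$, and $S$ is non-arithmetic with values $1=s_1<\dots<s_r$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and put
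$$\Delta(m)=\max_j\|ms_j\|>0,\qquad m=1,2,\dots$$

**Lemma 4.** *For $\nu\ge1$ we have $I(\nu)\le C\nu^{-2}$. For every integer $q$ with $1\le q\le\nu$,*
$$I(\nu)\le C\Bigl(\frac{\Delta(q)^2}{q}+\frac{e^{-\nu/(4cq)}}{q^2}\Bigr).$$

*Proof.* Since $b=1$, epoch $n\ge2$ is a shortage with conditional probability $e^{-\nu(T_n-T_{n-1})}$. The epochs of one server are at least $1$ apart. When the servers' timetables are independent, we may therefore take
$$\beta=Ce^{-\nu}+C\max_{i\ne j}\ \sup_x\ \mathsf E\sum_le^{-\nu|x-T_{j,l}|}, \tag{8}$$
where $x$ ranges over the possible epochs of server $i$.

For the first bound, let the $T_{i,0}$ be independent and uniform on $[0,1]$, and let $T_{i,k}=T_{i,k-1}+S_{i,k}$. Averaging over $T_{j,0}$ bounds the expectation in (8) by $\int e^{-\nu|y|}dy=2/\nu$. Lemma 3 applies with $\omega=0$ and $\beta=C/\nu$.

For the second bound, let $n(S)\ge q$ be an integer nearest to $qS$. Put
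$$\ell=\frac{\mathsf ES}{\mathsf E\,n(S)},\qquad \varepsilon=S-\ell\,n(S).$$
Then $|q\ell-1|\le\Delta(q)/q\le1/2$, $\mathsf E\varepsilon=0$ and $|\varepsilon|\le C\ell\Delta(q)$.

Give server $i$ the grid $i\ell/c+\ell\mathbb Z$. Set $T_{i,0}=i\ell/c+\ell U_i$, with the $U_i$ independent and uniform on $\{0,\dots,q-1\}$. Set $T_{i,k}=T_{i,k-1}+S_{i,k}$ if this number is within $\ell/(4c)$ of the server's grid. Otherwise round it up to the next grid point, and call this a *correction*.

The numbers of services between corrections are i.i.d. Each is at least the exit time from $[-\ell/(4c),\ell/(4c)]$ of a random walk started at $0$ with steps distributed as $\varepsilon$. By Wald's second identity, its mean is at least
$$\frac{(\ell/(4c))^2}{\mathsf E\varepsilon^2}\ge\frac1{C\Delta(q)^2}.$$
A correction costs at most $\ell$. By the law of large numbers we may take $\omega=C\Delta(q)^2/q$.

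Epochs of different servers are at least $\ell/(2c)$ apart. Changing $U_j$ translates the whole timetable of server $j$. Since $q\ell\le3/2$, the $q$ translates together have at most $C$ epochs in any interval of length $\ell$. The expectation in (8) is therefore at most
$$\frac Cq\sum_{n\ge0}e^{-\nu\ell(n+1/(2c))}\le\frac Cq\,e^{-\nu/(4cq)},$$
where we used $\ell\ge1/(2q)$ and $\nu\ge q$. The term $e^{-\nu}$ in (8) obeys the same bound. Lemma 3 completes the proof. ∎

For the lower bound we use Selberg's function
$$\psi(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}=\int_{-1}^1\chi_0(y)e^{2\pi\mathrm ixy}\,dy,\qquad \chi_0(y)=1-|y|+\frac{\sin2\pi|y|}{2\pi}.$$
The identity follows by direct integration. The product formula for the sine shows that $\psi\le\mathbf 1_{[-1,1]}$. Also $|\psi(x)|+|\psi'(x)|\le C(1+|x|)^{-4}$. Extended by zero, $\chi_0$ is continuously differentiable, and it decreases from $1$ to $0$ on $[0,1]$.

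For an integer $M$, put $\chi(\xi)=\chi_0(\xi/(2\pi M))$. Let $\phi(\zeta)=\mathsf Ee^{\mathrm i\zeta S}$ and $u=\phi/(1-\phi)$, and define
$$H(M)=\sup_{|z|\le s_r}\Bigl|\int_0^\infty\chi(\xi)\,|u(\xi)|^2\,\xi\sin(\xi z)\,d\xi\Bigr|.$$

The next lemma rests on a dichotomy. If the servers idle very little, then close departures occur at a rate comparable to that for independent renewal processes. But close departures cause idling.

**Lemma 5.** *For $M\ge4$ and $\nu\ge4$,*
$$I(\nu)\ge\frac1C\min\Bigl(\frac1{M^2+H(M)},\ \frac{e^{-2\nu/M}}{M^2}\Bigr).$$

*Proof.* Start $\Theta(\nu)$ empty, and let $J(t)$ be the number of idle servers. Then
$$\gamma\,\mathsf E\int_0^\infty e^{-\gamma t}J(t)\,dt\to I(\nu),\qquad\gamma\downarrow0. \tag{9}$$
For servers $j=1,2$, let $B_{j,k}$ and $D_{j,k}$ be the start and departure times, and let $J_j(t)$ be the indicator of being idle. Let $F_j(t)$ be the departure time of the job in service, with $F_j(t)=t$ if the server is idle. Consider
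$$N_\gamma=\sum_{k,l}\psi\bigl(M(D_{1,k}-D_{2,l})\bigr)\,e^{-\gamma(D_{1,k}+D_{2,l})},\qquad 0<\gamma<1.$$

*Step 1: close departures cause idling.* Call a pair $(k,l)$ close if $|D_{1,k}-D_{2,l}|\le1/M$, and let $D$ be the earlier of its two times. Then $N_\gamma\le\sum_{\rm close}e^{-2\gamma D}$.

Both jobs start before $D$, so the pair is already known at that time. With conditional probability $e^{-\nu/M-1}$ there is no arrival in $[D,D+1/M+1/\nu]$. In that case some server is idle during the last $1/\nu$ of this interval. The times $D$ of distinct close pairs are at least $3/4$ apart, so these intervals are disjoint. Applying (9) with $2\gamma$ gives
$$I(\nu)\ge\frac{2e^{-\nu/M-1}}{\nu}\,\liminf_{\gamma\downarrow0}\gamma\,\mathsf EN_\gamma. \tag{10}$$

*Step 2: an identity.* For $\zeta=\xi+\mathrm i\gamma$ and $u=u(\zeta)$, put
$$X_j(t)=\sum_{k:\,B_{j,k}\le t}e^{\mathrm i\zeta D_{j,k}}+u\,e^{\mathrm i\zeta F_j(t)}.$$
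Then $X_j(0)=u$ and $X_j(\infty)=\sum_ke^{\mathrm i\zeta D_{j,k}}$. Consequently,
$$N_\gamma=\frac1{2\pi M}\int\chi(\xi)\,X_1(\infty)\overline{X_2(\infty)}\,d\xi .$$

Between service starts, $X_j'(t)=J_j(t)\,\mathrm i\zeta u\,e^{\mathrm i\zeta t}$. At a start at time $t$, with a fresh service time $S$, the process $X_j$ jumps by $e^{\mathrm i\zeta t}[(1+u)e^{\mathrm i\zeta S}-u]$. This jump has conditional mean zero, because $(1+u)\phi=u$.

Treating simultaneous starts one at a time, we see that the jumps of $X_1\overline{X_2}$ also have mean zero. For fixed $\gamma$, the sum of their absolute values is bounded. Hence
$$\mathsf E\,X_1(\infty)\overline{X_2(\infty)}=|u|^2+\mathsf E\int_0^\infty\Bigl(J_1\,\mathrm i\zeta ue^{\mathrm i\zeta t}\,\overline{X_2}+J_2\,\overline{\mathrm i\zeta ue^{\mathrm i\zeta t}}\,X_1\Bigr)dt. \tag{11}$$

*Step 3: integration against $\chi$.* We have $|\zeta u(\zeta)|\to\mu$ as $\zeta\to0$, and $\phi(\xi)\ne1$ for real $\xi\ne0$. For fixed $M$ it follows that
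$$\gamma\int\chi(\xi)|u(\xi+\mathrm i\gamma)|^2d\xi\to\pi\mu^2,\qquad\gamma\downarrow0. \tag{12}$$
Thus the first term of (11) contributes $\mu^2/(2M)+o(1)$ to $\gamma\mathsf EN_\gamma$.

After integration against $\chi/(2\pi M)$, the coefficient of $J_1(t)$ splits into two parts, corresponding to the two parts of $X_2(t)$. Let $Z_k$ be the partial sums of an independent sequence of copies of $S$. Since $u=\sum_{k\ge1}\mathsf Ee^{\mathrm i\zeta Z_k}$, the first part equals
$$\sum_{l:\,B_{2,l}\le t}\ \sum_{k\ge1}\mathsf E_Z\Bigl[(M\psi'-\gamma\psi)\bigl(M(t+Z_k-D_{2,l})\bigr)\,e^{-\gamma(t+Z_k+D_{2,l})}\Bigr].$$
Here $Z_k\ge k$, while the $D_{2,l}$ are at least $1$ apart and do not exceed $t+s_r$. By the decay of $\psi$ and $\psi'$, this part is at most $CMe^{-\gamma t}$ in absolute value.

For the second part, put $z=t-F_2(t)\in[-s_r,0]$. Since $\chi|u|^2$ is even in $\xi$, this part equals
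$$-\frac{e^{-\gamma(t+F_2(t))}}{2\pi M}\int\chi(\xi)\,|u(\xi+\mathrm i\gamma)|^2\,\bigl(\xi\sin\xi z+\gamma\cos\xi z\bigr)\,d\xi .$$
The cosine term is controlled by (12). The sine term converges, uniformly in $z$, to its value at $\gamma=0$, by dominated convergence. Indeed, $\xi^2|u|^2$ is bounded on the support of $\chi$, uniformly in $\gamma$. So for small $\gamma$ this part is at most $Ce^{-\gamma t}(1+H(M))/M$ in absolute value.

The coefficient of $J_2(t)$ is bounded in the same way. By (9),
$$\liminf_{\gamma\downarrow0}\gamma\,\mathsf EN_\gamma\ge\frac1M\Bigl(\frac{\mu^2}2-C\,I(\nu)\bigl(M^2+H(M)\bigr)\Bigr).$$
If the bracket is less than $\mu^2/4$, then $I(\nu)\ge C^{-1}/(M^2+H(M))$. Otherwise (10) gives
$$I(\nu)\ge\frac{e^{-\nu/M}}{C\nu M}\ge\frac{e^{-2\nu/M}}{CM^2}.\qquad∎$$

We shall use the classical inequalities [15]
$$\frac1{2q_nq_{n+1}}<\Bigl|\alpha-\frac{p_n}{q_n}\Bigr|<\frac1{q_nq_{n+1}}. \tag{13}$$

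**Lemma 6.** *We have $M^2+H(M)\le C\sum_{m\le M}m\,\Delta(m)^{-2}$. If $r=2$ and $M=\lfloor q_n/2\rfloor\ge4$, then $M^2+H(M)\le Cq_{n-1}q_n^2$.*

*Proof.* Fix $m\ge1$, write $\Delta=\Delta(m)$, and let $\xi=2\pi m+y$ with $|y|\le\pi$. Let $\eta(s)\in(-\pi,\pi]$ be $2\pi ms$ reduced modulo $2\pi$, so that $\eta(1)=0$. Put
$$v=y+\mu\mathsf E\eta(S),\qquad\tilde\eta=\eta(S)-\mu S\,\mathsf E\eta(S),\qquad\sigma_m=\tfrac12\mathsf E\tilde\eta^2 .$$
Then $\phi(\xi)=\mathsf Ee^{\mathrm i(vS+\tilde\eta)}$ and $\mathsf E\tilde\eta=0$. On the finite-dimensional space of functions on $\{s_1,\dots,s_r\}$ that vanish at $1$, the linear map $\eta\mapsto\tilde\eta$ is injective. Hence $\sigma_m\asymp\Delta^2$. For $r=2$, $\sigma_m$ is exactly a constant multiple of $\|m\alpha\|^2$.

Taylor's formula gives
$$1-\phi(\xi)=\sigma_m-\mathrm iv/\mu+O(v^2+|v|\Delta+\Delta^3).$$
The remainder is at most $C(|v|+\Delta)\,|\sigma_m-\mathrm iv/\mu|$. When $|v|$ and $\Delta$ are below a small fixed constant, it follows that
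$$|u(\xi)|^2=\frac{1+O(|v|+\Delta)}{\sigma_m^2+v^2/\mu^2}.$$
Otherwise $|u(\xi)|\le C$, by compactness. Indeed, $\operatorname{Re}(1-\phi)=\mathsf E[1-\cos(yS+\eta(S))]$ vanishes only if $y=0$ and $\eta\equiv0$.

The function $f(\xi)=\chi(\xi)\xi\sin\xi z$ satisfies $|f|+|f'|\le Cm$ on this interval, and $|y|\le|v|+C\Delta$. Moreover,
$$\int_{\mathbb R}\frac{dv}{\sigma_m^2+v^2/\mu^2}=\frac{\pi\mu}{\sigma_m},\qquad\int_{-1}^1\frac{|v|+\Delta}{\Delta^4+v^2}\,dv\le\frac C\Delta .$$
So the integral of $f|u|^2$ over $|y|\le\pi$ equals $\pi\mu f(2\pi m)/\sigma_m+O(m/\Delta)$. The interval $[0,\pi]$ contributes $O(1)$. Summing over $m$ and using $\Delta\le1/2$, we obtain
$$M^2+H(M)\le C\sup_z\Bigl|\sum_{m\le M}\frac{m\,\chi(2\pi m)\sin(2\pi mz)}{\sigma_m}\Bigr|+C\sum_{m\le M}\frac m{\Delta(m)}. \tag{14}$$
This proves the first assertion.

For the second, write $p/q=p_{n-1}/q_{n-1}$ and $\epsilon=|\alpha-p/q|$. By (13), $\epsilon>1/(2qq_n)$, and $m\epsilon<1/(2q)$ for $m\le M$.

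If $q\nmid m$, then $\|m\alpha\|\ge\frac12\|mp/q\|$. Over any $q$ consecutive integers up to $M$, the sum of $\Delta(m)^{-2}$ for such $m$ is thus at most $Cq^2$. Their total contribution to (14) is at most $CM(M/q+1)q^2\le Cqq_n^2$.

If $m=jq$, then $\|m\alpha\|=jq\epsilon$. These $m$ contribute at most $M/(q\epsilon)\le q_n^2$ to the last sum in (14). Their contribution to the first sum is a constant multiple of
$$\frac1{q\epsilon^2}\sum_{j\le M/q}\chi(2\pi jq)\,\frac{\sin(2\pi jqz)}j .$$
The partial sums of $\sum_j j^{-1}\sin jx$ are bounded uniformly in $x$, and $\chi$ is decreasing. Abel summation bounds the last expression by $C/(q\epsilon^2)\le Cqq_n^2$. ∎

*Proof of Theorem 3(i).* Lemma 4 with $q=q_n$ gives (3), since $\Delta(q_n)<1/q_{n+1}$ by (13). Lemmas 5 and 6 give (4). Let $C\ge1$ be a constant for which both hold.

Put $\delta'=\delta/(3C)$ and $\nu=CR(\delta')$, and take the index $n$ that defines $R(\delta')$. For small $\delta$ we have $\nu\ge q_n$, because $1/(\delta'q_n^2)>q_{n-1}$. Then (3) gives $I(\nu)\le2C\delta'<\delta$, so $\mu_0^*\le\nu$.

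Next put $\delta'=2C\delta$ and $\nu=R(\delta')/C$, which tends to infinity as $\delta\downarrow0$. With the index that defines $R(\delta')$, (4) gives $I(\nu)\ge\delta'/C>\delta$. Hence $\mu_0^*\ge\nu-\Lambda$. ∎

*Proof of Theorem 3(ii).* Lemma 4 gives $\mu_0^*\le C\delta^{-1/2}$.

For the lower bound, let $(s_2,\dots,s_r)$ modulo $1$ be uniform on the torus. Then all the $\Delta(m)$ have the same law. For $0<p<1$, the variable $\Delta(m)^{-2p}$ is integrable because $r-1\ge2$. Hence $\sum_mm^{-1/p}\Delta(m)^{-2p}<\infty$ almost everywhere, and
$$\sum_{m\le M}\Delta(m)^{-2}\le\Bigl(\sum_{m\le M}\Delta(m)^{-2p}\Bigr)^{1/p}=O\bigl(M^{1/p^2}\bigr).$$
Letting $p\uparrow1$ along a sequence, Lemma 6 gives $M^2+H(M)\le M^{2+o(1)}$ almost everywhere. Lemma 5 with $M=\lceil\nu\rceil$ gives $I(\nu)\ge\nu^{-2-o(1)}$, and Lemma 2 completes the proof. ∎

## 3 Application to particular queueing models

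We assume (A) throughout this section.

### 3.1 Exponential service

Here $g\equiv\mu$, so $A=(c\mu)^{b+1}$ and
$$\mu_0^*\sim c\mu\,\delta^{-1/(K-c+1)}.$$
For Poisson input this agrees with (1) evaluated by the birth-and-death formula.

### 3.2 The Erlang model and small waiting rooms

Lemmas 1 and 2 also hold for $K=c$. Erlang's formula then gives $I(\nu)\sim c\mu/\nu$, so $\mu_0^*\sim c\mu/\delta$ for every service law.

Theorem 2 shows that part of this insensitivity survives. Let $c<K<2c$, and let $g$ be bounded and continuous with $g(0)=0$, as for lognormal laws and gamma laws of shape greater than one. Then
$$\mu_0^*\sim\mu\Bigl(\frac{c!}{(2c-K-1)!\;\delta}\Bigr)^{1/(K-c+1)},$$
which depends on $S$ only through its mean.

### 3.3 Deterministic service

For $S=1/\mu$ and $K>c$, we have $a=d=1/\mu$ and $h=(K-c)/(c\mu)$. For any number of servers,
$$\mu_0^*=\frac{c\mu}{K-c}\bigl(\log(1/\delta)-\log\log(1/\delta)\bigr)+O(1).$$
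More generally, Theorem 1 shows that for $c<K<2c$ a logarithmic retrial rate suffices exactly when $S$ is arithmetic. For $K\ge2c$ it suffices exactly when $S$ is bounded away from zero.

### 3.4 Two service times

Let $c\ge2$, $K=c+1$, and let $S$ take the two values $1$ and $\alpha>1$. If $\alpha=p/q$ in lowest terms, Theorem 1 gives $\mu_0^*\sim cq\log(1/\delta)$.

If $\alpha$ is irrational with bounded partial quotients, for example a quadratic irrational, then $q_{n+1}\asymp q_n$. Theorem 3 gives
$$\mu_0^*\asymp\delta^{-1/3}\log(1/\delta).$$

For a general irrational $\alpha$, put $\kappa=\limsup\log q_{n+1}/\log q_n\in[1,\infty]$. Evaluating $R$ at the two ends of each interval in its definition gives
$$\liminf_{\delta\downarrow0}\frac{\log\mu_0^*}{\log(1/\delta)}=\frac1{2\kappa+1},\qquad\limsup_{\delta\downarrow0}\frac{\log\mu_0^*}{\log(1/\delta)}=\frac\kappa{2\kappa+1}.$$
Almost every $\alpha$ has $\kappa=1$ [15], and then the exponent is $1/3$. For a Liouville number $\kappa=\infty$, and the two limits are $0$ and $1/2$.

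Finally, (3) at index $n$ and (4) at index $n+1$ show that, for large $n$,
$$I(\nu)\asymp\frac1{q_nq_{n+1}^2}\qquad\text{whenever}\quad Cq_n\log q_{n+1}\le\nu\le q_{n+1}.$$
When $q_{n+1}$ is much larger than $q_n\log q_{n+1}$, this is a long plateau. Across all of it, faster retrials reduce the unusable capacity by at most a constant factor.

## 4 Conclusion

For $K>c$ and inputs satisfying (A), we have determined exactly when a logarithmic retrial rate stabilizes the system near full capacity, together with the sharp constant. For service times with a bounded continuous failure rate, the critical rate follows an explicit power law when $K<2c$ or $g(0)>0$. With several servers, one waiting place and two incommensurable service times, it follows the continued fraction of their ratio.

We have not identified the constants in Theorem 3. When $h=0$ and neither Theorem 2 nor Theorem 3 applies, the order of growth is not determined here. This includes finitely many incommensurable service times with $2\le K-c<c$.

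## References

1. K. Avrachenkov and E. Morozov. Stability analysis of GI/G/c/K retrial queue with constant retrial rate. INRIA Research Report 7335, arXiv:1007.1548, 2010. Journal version: *Math. Methods Oper. Res.* 79, 2014.
2. G. Fayolle. A simple telephone exchange with delayed feedbacks. In *Teletraffic Analysis and Computer Performance Evaluation*, North-Holland, 1986.
3. J. R. Artalejo, A. Gómez-Corral and M. F. Neuts. Analysis of multiserver queues with constant retrial rate. *European J. Oper. Res.* 135, 2001.
4. L. G. Afanaseva. Stability conditions for retrial queueing systems with regenerative input flow. *J. Math. Sci.* 254, 446–455, 2021.
5. O. Brun and J.-M. Garcia. Analytical solution of finite capacity M/D/1 queues. *J. Appl. Probab.* 37, 2000.
6. F. Avram, A. J. E. M. Janssen and J. S. H. van Leeuwaarden. Loss systems with slow retrials in the Halfin–Whitt regime. *Adv. Appl. Probab.* 45, 2013.
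7. I. N. Kovalenko. A non-regenerative model of a redundant repairable system: bounds for the unavailability and asymptotical insensitivity to the lifetime distribution. *J. Appl. Math. Stochastic Anal.* 9(2), 1996.
8. D. Y. Burman and D. R. Smith. A light-traffic theorem for multi-server queues. *Math. Oper. Res.* 8, 1983.
9. E. Breuillard. Distributions diophantiennes et théorème limite local sur $\mathbb R^d$. *Probab. Theory Related Fields* 132, 2005.
10. D. Sonderman. Comparing multi-server queues with finite waiting rooms, I: Same number of servers. *Adv. Appl. Probab.* 11, 1979.
11. W. Whitt. Comparing counting processes and queues. *Adv. Appl. Probab.* 13, 1981.
12. N. M. van Dijk. *Queueing Networks and Product Forms: A Systems Approach*. Wiley, 1993.
13. J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 1985.
14. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
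15. A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.
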